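\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\SC}{\mathrm{SC}}
\numberwithin{equation}{section}

\title[Splitting Error for Viscous Hamilton--Jacobi Equations]{A Short Proof of the Splitting Error Estimates for Uniformly Convex Viscous Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the $L^\infty$ error estimates of Bensoussan, Nguyen, Tran and Tu for the splitting of $u_t+H(x,Du)=\eps\Delta u$ into a first-order step and a heat step. We work under their assumptions, which include uniform convexity of $H$ in the gradient variable, and with bounded Lipschitz data. On $[0,T]$, the error with step $h$ lies between $-CT\eps h$ and $C(\min\{T,\sqrt{\eps h}\}+T\eps h)$, where $C$ is independent of $T$, $h$ and $\eps\in[0,1)$. Their upper rates $(T\eps h)^{1/5}$ and $(T\eps h)^{1/3}$ both follow, without semiconcavity. The constant in these two rates is independent of $T$ when $T\eps h\le1$, and an example shows that it must depend on $T$ in general. The proof places the exact evolution between the two orderings of the splitting, using Jensen's inequality and the comparison principle. It needs no regularized scheme and no estimate on second derivatives of solutions.
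\end{abstract}

\maketitle

\section{Introduction}

Fix a viscosity $\eps\in[0,1)$, a Hamiltonian $H:\R^d\times\R^d\to\R$ that is uniformly convex in its second variable, and a datum $u_0\in W^{1,\infty}(\R^d)$. We study the time discretization of
\begin{equation}\label{eq:main}
\begin{cases}
\begin{aligned}
u_t+H(x,Du)&=\eps\Delta u &&\text{in }\R^d\times(0,T),\\
u(x,0)&=u_0(x) &&\text{on }\R^d.
\end{aligned}
\end{cases}
\end{equation}
This is the dynamic programming equation of a control problem with additive noise. Operator splitting treats the noise and the control in alternation, so that each step is either a Gaussian convolution or a deterministic control problem.

Product formulas for first-order equations were studied in \cite{S}, and rates for splitting off a source term were obtained in \cite{JKR,LTW}. For second-order equations, monotone schemes converge by the theory of \cite{BS}. Rates are usually derived by shaking the coefficients \cite{K} and by approximation with switching systems \cite{BJ}. Huang, Liang and Zariphopoulou \cite{HLZ} applied these two methods to a scheme that combines a Gaussian step with a Hopf--Lax step. A semigroup approach to rates, based on mollification, is developed in \cite{BJKL}.

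The closest work is that of Bensoussan, Nguyen, Tran and Tu \cite{BNTT}. For the scheme described below, \cite[Theorem~1.1]{BNTT} bounds the error from below by $-CT\eps h$. It bounds the error from above by $C(T\eps h)^{1/5}$ for Lipschitz data, and by $C(T\eps h)^{1/3}$ if the data are also semiconcave. Our purpose is to give a simpler proof of that theorem, and the proof turns out to give a better upper rate. The analysis of policy iteration in \cite{BNTT} is independent of the splitting estimates and is not considered here.

\subsection{The Splitting Scheme}
Three semigroups on $W^{1,\infty}(\R^d)$ are involved. We write $S_t$ for the solution operator of \eqref{eq:main}, so that $u(\cdot,t)=S_tu_0$, and $Q_t$ for the solution operator of
\begin{equation}\label{eq:first}
\zeta_t+H(x,D\zeta)=0.
\end{equation}
The third is the heat semigroup
\[
P_tf(x)=\int_{\R^d}\Phi_\eps(x-y,t)f(y)\,dy,\qquad \Phi_\eps(y,t)=(4\pi\eps t)^{-d/2}e^{-|y|^2/(4\eps t)},
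\]
with $P_t$ the identity if $\eps t=0$. For $T>0$ and an integer $n\ge1$, put $h=T/n$ and $t_i=ih$. The splitting approximation is
\begin{equation}\label{eq:scheme}
v(\cdot,t_i)=(P_hQ_h)^iu_0,\qquad i=0,\dots,n.
\end{equation}

\subsection{Assumptions and Main Results}
The hypotheses are those of \cite{BNTT}.
\begin{itemize}
\item[$(\mathbf H_1)$] $H$ is of class $C^2$. On each set $\R^d\times\{|p|\le R\}$, the functions $H$ and $D_pH$ are bounded and uniformly continuous, and $H$ is Lipschitz. In addition, $\frac12H(x,p)^2+D_xH(x,p)\cdot p\to+\infty$ as $|p|\to\infty$, uniformly in $x$.
\item[$(\mathbf H_2)$] There are $\theta>0$ and $\Lambda_H\ge0$ such that, at every $(x,p)$,
\[
D^2_{pp}H\succeq\theta\,\mathbb I_d,\qquad |D_xH|\le\Lambda_H(1+|p|),\qquad |D^2_{xx}H|,\ |D^2_{xp}H|\le\Lambda_H.
\]
\end{itemize}
Throughout the paper,
\[
K=d\Big(\Lambda_H+\frac{\Lambda_H^2}{\theta}\Big).
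\]

\begin{thm}\label{thm:main}
Assume $(\mathbf H_1)$--$(\mathbf H_2)$ and $u_0\in W^{1,\infty}(\R^d)$, and let $u$ and $v$ be given by \eqref{eq:main} and \eqref{eq:scheme}. There is a constant $C$, depending only on $H$ and $\Lip(u_0)$, such that the following hold for all $\eps\in[0,1)$, $T>0$, $n\ge1$, $x\in\R^d$ and $i=1,\dots,n$.
\begin{itemize}
\item[(i)] $u(x,t_i)-v(x,t_i)\ge-\frac12KT\eps h$.
\smallskip
\item[(ii)] $u(x,t_i)-v(x,t_i)\le C\min\{T,\sqrt{\eps h}\}+KT\eps h$.
\end{itemize}
In particular, for both $\alpha=1/5$ and $\alpha=1/3$,
\begin{equation}\label{eq:rates}
u(x,t_i)-v(x,t_i)\le (C+K)\max\{1,T\eps h\}^{1-\alpha}\,(T\eps h)^\alpha.
\end{equation}
\end{thm}

\begin{rmk}\label{rmk:T}
Part (i) and \eqref{eq:rates} are the estimates of \cite[Theorem~1.1]{BNTT}, with the semiconcavity assumption removed. The factor $\max\{1,T\eps h\}^{1-\alpha}$ equals $1$ as soon as $n\ge\eps T^2$, and it never exceeds $\max\{1,T^2\}$. The statement in \cite{BNTT} does not list $T$ among the parameters of its constant, but the constant produced by the proof there depends on $T$, through \cite[(2.14)]{BNTT}. Some such dependence is necessary: by Example~\ref{ex:T}, both upper rates are false if the constant is independent of $T$ and $T\eps h$ is unrestricted.
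\end{rmk}

Example~\ref{ex:sharp} shows that the power $\sqrt{\eps h}$ in (ii) cannot be raised in a bound that is uniform in $\eps$, even for semiconcave data. In two situations the same proof gives first order in $h$. The second improves the order $h^{1/2}$ of \cite[Proposition~1.2]{BNTT}.

\begin{prop}\label{prop:first}
In the setting of Theorem~\ref{thm:main}, the following hold for $i=1,\dots,n$.
\begin{itemize}
\item[(i)] If $u_0\in W^{2,\infty}(\R^d)$, then
\[
\|u(\cdot,t_i)-v(\cdot,t_i)\|_\infty\le\big(C+2\eps\|\Delta u_0\|_\infty+KT\eps\big)h.
\]
\item[(ii)] If $H(\cdot,p)$ and $u_0$ are $\Z^d$-periodic and $u_0$ is semiconcave, then
\[
\|u(\cdot,t_i)-v(\cdot,t_i)\|_{L^1(\T^d)}\le\big(d\,\SC(u_0)+\tfrac32KT\big)\eps h.
\]
\end{itemize}
\end{prop}

\subsection{Approach}
Convexity controls the commutator between $P_t$ and $H$ on one side only. In \cite{BNTT}, the favorable side gives the lower bound for $u-v$, and the upper bound is obtained by estimating the other side. That estimate requires a bounded Hessian. The authors therefore add a viscosity $\delta$ to the first-order step and propagate gradient, time-derivative, semiconcavity and lower Hessian bounds along the modified scheme. They then estimate the vanishing viscosity error, mollify the datum, and optimize two parameters.

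We use the favorable side twice instead. Applied to $P_tQ_tf$ and to $P_{h-t}S_tf$ for $0\le t\le h$, it gives
\begin{equation}\label{eq:idea}
P_hQ_hf-\tfrac12K\eps h^2\ \le\ S_hf\ \le\ Q_hP_hf+\tfrac12K\eps h^2,
\end{equation}
with an error that does not depend on $f$. On the right, the two steps appear in the wrong order. Applying $P_h$ repairs this:
\[
P_hS_hf\le(P_hQ_h)P_hf+\tfrac12K\eps h^2.
\]
Thus, up to $\frac12K\eps h^2$ per step, \emph{$u$ is a supersolution of the scheme and $P_hu$ is a subsolution of the scheme}. The two differ by $\mathcal O(\sqrt{\eps h})$. This difference enters only at the initial and final times, so it does not accumulate.

Several ingredients have precedents. The proof of the left inequality in \eqref{eq:idea} follows \cite[Proposition~2.10]{BNTT}, where the comparison function is credited to \cite{JKR,LTW}. Our only change is to derive the commutator inequality from joint convexity in $(x,p)$, which frees its constant from gradient bounds. When $H=H(p)$, the right inequality expresses that constant controls are admissible, and it appears in \cite[(1.5)]{HLZ} as motivation for the scheme of that paper. For quadratic $H$, the related inequality $P_tQ_s\le Q_sP_t$ is studied in \cite{BGL}. Upper and lower barriers built by alternating the heat flow with a nonlinear operation are used for free boundary problems in \cite{CDGP,DFPS}. The conjugacy of the two orderings of a splitting is classical in numerical analysis; see \cite{BCM}. What we add is the observation that \eqref{eq:idea} and this conjugacy together replace the regularity analysis of the scheme.

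\subsection{Notations}
We write $\|\cdot\|_\infty$ for the supremum norm on $\R^d$ and $\Lip(f)$ for the Lipschitz constant of $f$. For semiconcave $f$, the least $\Lambda$ such that $f-\frac\Lambda2|x|^2$ is concave is $\SC(f)$. Matrices carry the operator norm, and dependence on $H$ includes dependence on $d$. We abbreviate $u(t)=S_tu_0$ for all $t\ge0$, and $u_i=u(t_i)$, $v_i=v(\cdot,t_i)$.

\subsection{Organization of the paper}
Section~\ref{sec:error} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:first}. Section~\ref{sec:examples} contains the two examples, which are not used in the proofs.

\section{Error Analysis of the Splitting Scheme}\label{sec:error}

We assume $(\mathbf H_1)$--$(\mathbf H_2)$ throughout. If $\eps=0$, then $u_i=v_i$, so we take $\eps>0$.

\subsection{Basic properties and the commutator estimate}
The only outside result we need is the classical well-posedness of
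\begin{equation}\label{eq:a}
z_t+H(x,Dz)=a\Delta z,\qquad a\in\{0,\eps\},
\end{equation}
which also underlies the definitions of $S_t$ and $Q_t$; see \cite{CIL}, \cite[Chapter~1]{Tran} and \cite[Chapter~V]{LSU}. Call a function on a strip $\R^d\times[0,\tau]$ \emph{admissible} if it is bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

\begin{prop}[Well-posedness]\label{prop:wp}
Let $a\in\{0,\eps\}$.
\begin{itemize}
\item[(i)] If an admissible viscosity subsolution of \eqref{eq:a} lies below an admissible viscosity supersolution at $t=0$, then it does so on the whole strip.
\item[(ii)] For each datum in $W^{1,\infty}(\R^d)$, equation \eqref{eq:a} has a unique viscosity solution that is admissible on every strip. If $a=0$, it is Lipschitz in $(x,t)$ on every strip and solves the equation almost everywhere. If $a>0$, it is a classical solution for $t>0$.
\end{itemize}
\end{prop}

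Consequently, if $R$ is one of $P_t$, $Q_t$, $S_t$, or a composition of them, and $c\in\R$, then
\begin{equation}\label{eq:mono}
f\le g+c\quad\Longrightarrow\quad Rf\le Rg+c.
\end{equation}
In particular, $R$ is nonexpansive for $\|\cdot\|_\infty$. The kernel $\Phi_\eps(\cdot,t)$ is a probability density with mean zero and second moment $2d\eps t$. Hence, for $f\in W^{1,\infty}(\R^d)$,
\begin{equation}\label{eq:heat}
DP_tf=P_tDf,\qquad \Lip(P_tf)\le\Lip(f),\qquad \|P_tf-f\|_\infty\le\Lip(f)\sqrt{2d\eps t}.
\end{equation}

\begin{lem}[Commutator Estimate]\label{lem:jensen}
For $f\in W^{1,\infty}(\R^d)$, $t>0$ and $x\in\R^d$,
\[
H\big(x,DP_tf(x)\big)\le P_t\big[H(\cdot,Df)\big](x)+K\eps t.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
The function $G(x,p)=H(x,p)+\frac K{2d}|x|^2$ is convex on $\R^d\times\R^d$. Indeed, by $(\mathbf H_2)$ its second derivative in a direction $(y,q)$ is at least
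\[
\frac{\Lambda_H^2}{\theta}|y|^2-2\Lambda_H|y||q|+\theta|q|^2\ge0.
\]
Under the measure $\Phi_\eps(x-y,t)\,dy$, the pair $(y,Df(y))$ has mean $(x,DP_tf(x))$, and $|y|^2$ has mean $|x|^2+2d\eps t$. The claim is Jensen's inequality for $G$.
\end{proof}

\subsection{Estimates for the viscous Hamilton--Jacobi equation}
The next proposition is the core of the proof.

\begin{prop}[The Two Orderings]\label{prop:order}
For $f\in W^{1,\infty}(\R^d)$ and $\tau>0$,
\[
P_\tau Q_\tau f-\tfrac12K\eps\tau^2\le S_\tau f\le Q_\tau P_\tau f+\tfrac12K\eps\tau^2.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
We prove both inequalities at once. For the left one, take $(a,b)=(0,\eps)$ and $\sigma(t)=t$. For the right one, take $(a,b)=(\eps,0)$ and $\sigma(t)=\tau-t$. In both cases $b=a+\eps\sigma'$. Let $z$ solve \eqref{eq:a} with datum $f$, and define the admissible function
\[
w(\cdot,t)=P_{\sigma(t)}z(\cdot,t),\qquad 0\le t\le\tau.
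\]
Equation \eqref{eq:a} holds in distributions, and $z$ and $H(\cdot,Dz)$ are bounded. We may therefore test it against $\chi(t)\Phi_\eps(x-y,\sigma(t))$, where $x$ is fixed and $\chi\in C_c^\infty(0,\tau)$. Since $\partial_t\Phi_\eps=\eps\Delta\Phi_\eps$, we find that $w(x,\cdot)$ is locally Lipschitz on $(0,\tau)$ and that, for almost every $t$,
\begin{equation}\label{eq:sub}
w_t-b\Delta w=-P_{\sigma(t)}\big[H(\cdot,Dz(\cdot,t))\big]\le-H(x,Dw)+K\eps\sigma(t).
\end{equation}
The inequality is Lemma~\ref{lem:jensen}. Because $Dw$ and $D^2w$ are continuous for $0<t<\tau$, the inequality between the two ends of \eqref{eq:sub} also holds in the viscosity sense: at a point $(x,t)$ where a test function touches $w$ from above, average it over $(t-s,t)$ and let $s\downarrow0$.

Thus $w-K\eps\int_0^t\sigma(s)\,ds$ is a subsolution of the equation with viscosity $b$, and $\int_0^\tau\sigma(s)\,ds=\tau^2/2$. In the first case, $w(\cdot,0)=f$ and $w(\cdot,\tau)=P_\tau Q_\tau f$. In the second, $w(\cdot,0)=P_\tau f$ and $w(\cdot,\tau)=S_\tau f$. Proposition~\ref{prop:wp}(i) gives the two inequalities.
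\end{proof}

We also need to bound $u(t)-P_hu(t)$. By \eqref{eq:heat}, this is at most $\Lip(u(t))\sqrt{2d\eps h}$, so the usual gradient bound would suffice for the rate $\sqrt{\eps h}$ on a fixed time interval. The next two lemmas give the stated constants for all $T$, small or large. Set
\[
L=\Lip(u_0),\qquad M=\sup\{|H(x,p)|:x\in\R^d,\ |p|\le L\}.
\]

\begin{lem}[Distance to the Heat Flow]\label{lem:short}
For $t\ge0$ and $i=0,\dots,n$,
\[
\|u(t)-P_tu_0\|_\infty\le Mt,\qquad \|v_i-P_{t_i}u_0\|_\infty\le Mt_i.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Since $\Lip(P_tu_0)\le L$, the functions $P_tu_0\pm Mt$ are a supersolution and a subsolution of \eqref{eq:main}. This proves the first bound. If $\Lip(f)\le L$, comparison with $f\pm Mt$ in \eqref{eq:first} gives $\|Q_hf-f\|_\infty\le Mh$. Taking $f=P_{t_{i-1}}u_0$ and using \eqref{eq:mono}, we obtain the second bound by induction.
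\end{proof}

\begin{lem}[Cost of One Heat Step]\label{lem:last}
Let $\tau=\min\{h,\sqrt{\eps h}\}$. There is $C_1=C_1(H,L)$ such that, for all $t\ge0$,
\[
u(t)-P_hu(t)\le\|P_\tau u_0-u_0\|_\infty+C_1\tau+\tfrac12K\eps h^2.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Uniform convexity gives $H(x,p)\ge\frac\theta4|p|^2-C_0$, where $C_0=\|H(\cdot,0)\|_\infty+\theta^{-1}\|D_pH(\cdot,0)\|_\infty^2$. Hence, for $g\in W^{1,\infty}(\R^d)$ and $\xi\in\R^d$, the Lipschitz function $\zeta(\cdot,s)=Q_sg$ satisfies $\zeta_s+\xi\cdot D\zeta\le C_0+|\xi|^2/\theta$ almost everywhere. Integrating in the direction $(\xi,1)$ with $\xi=(x-y)/\tau$ yields the Hopf--Lax bound
\[
Q_\tau g(x)\le g(y)+C_0\tau+\frac{|x-y|^2}{\theta\tau},\qquad x,y\in\R^d.
\]
Average this in $y$ against $\Phi_\eps(x-y,h-\tau)$, or take $y=x$ if $\tau=h$. The choice of $\tau$ ensures $\eps(h-\tau)\le\tau^2$, so
\[
Q_\tau g\le P_{h-\tau}g+(C_0+2d/\theta)\tau.
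\]
With $g=P_\tau u(t)$, Proposition~\ref{prop:order} now gives
\[
u(t+\tau)\le Q_\tau P_\tau u(t)+\tfrac12K\eps\tau^2\le P_hu(t)+(C_0+2d/\theta)\tau+\tfrac12K\eps h^2.
\]
Since $S_t$ is nonexpansive, Lemma~\ref{lem:short} gives
\[
\|u(t+\tau)-u(t)\|_\infty\le\|u(\tau)-u_0\|_\infty\le M\tau+\|P_\tau u_0-u_0\|_\infty.
\]
The last two displays prove the claim with $C_1=M+C_0+2d/\theta$.
\end{proof}

\subsection{Splitting Error in \texorpdfstring{$L^\infty(\R^d)$}{the supremum norm}}
We now iterate Proposition~\ref{prop:order}.

\begin{prop}\label{prop:iterate}
For $i=0,\dots,n$,
\[
v_i\le u_i+\tfrac12Kt_i\eps h
\qquad\text{and}\qquad
P_hu_i\le v_i+\sup_{\R^d}(P_hu_0-u_0)+\tfrac12Kt_i\eps h.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:iterate}]
Both claims hold for $i=0$. Use Proposition~\ref{prop:order} with $\tau=h$ and $f=u_{i-1}$, and apply $P_h$ to its right inequality. This gives
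\[
(P_hQ_h)u_{i-1}\le u_i+\tfrac12K\eps h^2,
\qquad
P_hu_i\le(P_hQ_h)(P_hu_{i-1})+\tfrac12K\eps h^2.
\]
Since $v_i=(P_hQ_h)v_{i-1}$, both claims pass from $i-1$ to $i$ by \eqref{eq:mono}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from the first inequality of Proposition~\ref{prop:iterate}. Add the second inequality to Lemma~\ref{lem:last} at $t=t_i$, and use $t_i+h\le2T$. With $\tau=\min\{h,\sqrt{\eps h}\}$, the result is
\begin{equation}\label{eq:master}
u_i-v_i\le\|P_hu_0-u_0\|_\infty+\|P_\tau u_0-u_0\|_\infty+C_1\tau+KT\eps h.
\end{equation}
By \eqref{eq:heat}, the right side is at most $(2L\sqrt{2d}+C_1)\sqrt{\eps h}+KT\eps h$. Lemma~\ref{lem:short} also gives $u_i-v_i\le2MT$. This proves (ii) with $C=\max\{2M,\,2L\sqrt{2d}+C_1\}$.

Finally, put $r=T\eps h$. Since $\min\{T,\sqrt{\eps h}\}\le T^{1/3}(\sqrt{\eps h})^{2/3}=r^{1/3}$, part (ii) gives $u_i-v_i\le Cr^{1/3}+Kr$. For $\alpha\in\{1/5,1/3\}$, both $r^{1/3}$ and $r$ are at most $\max\{1,r\}^{1-\alpha}r^\alpha$, and \eqref{eq:rates} follows.
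\end{proof}

\subsection{First-Order Rates and Proof of Proposition \ref{prop:first}}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
For (i), insert $\|P_su_0-u_0\|_\infty\le\eps s\|\Delta u_0\|_\infty$ and $\tau\le h$ into \eqref{eq:master}, and combine with Theorem~\ref{thm:main}(i).

For (ii), Jensen's inequality for the concave function $u_0-\frac12\SC(u_0)|x|^2$ gives $P_hu_0-u_0\le d\,\SC(u_0)\eps h$. The functions $u_i$ and $v_i$ are periodic by uniqueness, and $P_h$ preserves integrals over $\T^d$. Therefore Proposition~\ref{prop:iterate} yields
\[
\int_{\T^d}(u_i-v_i)\,dx=\int_{\T^d}(P_hu_i-v_i)\,dx\le\big(d\,\SC(u_0)+\tfrac12KT\big)\eps h.
\]
By Theorem~\ref{thm:main}(i), $|u_i-v_i|\le u_i-v_i+KT\eps h$. Integrating this completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use $d=1$ and
\[
H(x,p)=p^2-\sin^2x,
\]
which satisfies $(\mathbf H_1)$--$(\mathbf H_2)$. The functions $\pm\cos x$ are stationary classical solutions of \eqref{eq:first}, so $Q_t$ fixes them.

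\begin{exa}[Dependence on $T$]\label{ex:T}
Take $\eps=\frac12$, $u_0=0$ and $n=1$, so that $h=T$. From $0\le1\pm\cos x$ we get $Q_Tu_0\le1-|\cos x|$, and hence $v(\cdot,T)\le1$. The function $w(x,t)=\frac14(t-\cos^2x)$ satisfies $w(\cdot,0)\le0$ and
\[
w_t+H(x,w_x)-\tfrac12w_{xx}=\big(\tfrac14\cos^2x-\tfrac12\big)\sin^2x\le0.
\]
By comparison, $u\ge w$. Thus
\[
u(x,T)-v(x,T)\ge\frac{T-5}4,\qquad\text{whereas}\qquad T\eps h=\frac{T^2}2.
\]
Letting $T\to\infty$ shows that no bound $u-v\le C(T\eps h)^\alpha$ with $\alpha<1/2$ holds for all $T$ and $n$ with $C$ independent of $T$.
\end{exa}

\begin{exa}[The power $\sqrt{\eps h}$]\label{ex:sharp}
Fix $T$ and $n$, and take $u_0=-|\cos x|=\min\{\cos x,-\cos x\}$, which is bounded, Lipschitz and semiconcave. We have $P_h(\pm\cos)=\pm e^{-\eps h}\cos\le\pm\cos+\eps h$. By \eqref{eq:mono} and induction, $Q_hv_{n-1}\le\pm\cos+\eps T$ for both signs. Hence $v_n\le P_hu_0+\eps T$.

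The function $w(x)=-\eps\log\big(2\cosh(\eps^{-1}\cos x)\big)$ satisfies $w\le u_0$ and
\[
H(x,w')-\eps w''=-\eps\cos x\,\tanh(\eps^{-1}\cos x)\le0.
\]
So $u(\pi/2,T)\ge w(\pi/2)=-\eps\log2$, and
\[
(u-v)(\pi/2,T)\ge\int_\R|\sin y|\,\Phi_\eps(y,h)\,dy-\eps(T+\log2)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt{\eps h}
\]
as $\eps\to0$. Therefore no bound $u-v\le C(\eps h)^\beta$ with $\beta>1/2$ holds with $C$ independent of $\eps$.
\end{exa}

\section{Conclusion}

Under $(\mathbf H_1)$--$(\mathbf H_2)$, one application of Jensen's inequality shows that the viscous evolution lies between the two orderings of the splitting, up to $\frac12K\eps h^2$ per step. For bounded Lipschitz data, this gives the estimates of \cite[Theorem~1.1]{BNTT}, with the dependence on $T$ described in Remark~\ref{rmk:T}. On a fixed time interval it improves the upper rate to $\sqrt{\eps h}$, the best power of $\eps h$ that holds uniformly in $\eps$. Example~\ref{ex:sharp} concerns the limit $\eps\to0$. We have not determined the best order in $h$ for Lipschitz data when $\eps>0$ is fixed.

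\end{document}
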